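\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\vl}{\underline{v}}

\begin{document}

\title{Private Experimentation and Truncated Disclosure\\ with State-Dependent Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A sender privately runs a sequence of experiments and shows a receiver an initial segment of the record. Lou (2023) characterized the pure-strategy equilibrium outcomes for a sender whose payoff does not depend on the state. I characterize the equilibrium outcomes for state-dependent preferences, with randomization allowed. The state space is finite, experiments and the sender's lotteries are discrete, and off-path beliefs are restricted only by the evidence. Every outcome can be obtained by experimenting until a first failure and hiding that failure. The sender's best payoff with reports of bounded length is an iterated constrained concavification. The direct extension of Lou's static characterization is valid exactly when a worst-case condition holds. With two states one experiment always suffices. With three states and a continuum of actions, every equilibrium with reports of bounded length may give the sender almost nothing while another equilibrium gives him almost his highest possible payoff.
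\end{abstract}

\section{Introduction}

This paper studies a sender who gathers evidence in private and can cut his record short before showing it to a receiver. He designs each experiment in light of earlier results, and he cannot reveal a result without revealing everything that preceded it. \citet{Lou} introduced this game. Theorem 1 of that paper assumes a state-independent sender payoff, a unique best reply for the receiver, and pure strategies. It identifies the equilibrium outcomes with the Bayes-plausible distributions over `additional-learning-proof' (ALP) beliefs, at which the sender gains nothing by secretly learning more. In particular, one fully disclosed experiment is enough.

Many senders do care about the state. Which plant a firm would like an inspector to audit depends on where the defect is. The receiver may then have no reply to a surprise disclosure that hurts the sender in every state. Deterrence can instead come from what a deviation forfeits: an unexpected experiment stays on the record and spoils all the evidence that the sender would have produced afterwards. The order of the experiments therefore matters.

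I drop all three of the assumptions above. Throughout, the state space is finite, experiments have countably many outcomes, and the sender's lotteries have countable support. As in \citet{Lou}, off-path beliefs need only be consistent with the evidence. There are three main results.

(A) The equilibrium outcomes are exactly those whose belief--action pairs can be arranged in a tree that satisfies two inequalities at each node (Theorem \ref{thm:main}). The inequalities involve a function computed from the primitives by a finite recursion. Every outcome arises in an equilibrium in which the sender hides only his last experiment. His best payoff with reports of bounded length is an iterated concavification. If the receiver chooses from a finite set without randomizing, finitely many iterations give his best payoff over all equilibria (Corollary \ref{cor:value}).

(B) The direct extension of Lou's characterization is correct if and only if every set of states admits a worst-case reply (Theorem \ref{thm:static}). State-independent preferences satisfy this condition, so Lou's theorem follows for finite state spaces. With two states, a modified static characterization holds for all preferences (Corollary \ref{cor:binary}).

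(C) With three states, no bound on the length of reports is even approximately without loss (Theorem \ref{thm:long}). Take sender payoffs in $[0,1]$, let the receiver randomize, and fix $\varepsilon>0$. For each $K$ there is a four-action game in which reports of length at most $K$ yield at most $\varepsilon$, while reports of length $K+1$ can yield $1-\varepsilon$. With a continuum of actions, the same gap can separate all bounded lengths from unbounded length, and the better equilibrium induces no ALP belief--action pair at all.

\paragraph{Related Literature.} The closest paper is \citet{Lou}, from which I take the game, the solution concept, and the idea of additional-learning-proofness. That paper passes through a static reformulation. I analyze the sequential game directly. Both papers build on the concavification method of \citet{KG}.

Other models of private experimentation let the sender disclose any subset of his private results. \citet{FL} and \citet{DFP} assume state-independent preferences, and the `credible' beliefs of the latter are the ALP beliefs of that case. \citet{AS} allow state-dependent preferences and give sufficient conditions for attaining the commitment payoff. When beliefs must respect the evidence, their condition asks that every set of states admit a reply that is no better for the sender, state by state, than the on-path actions. They also use a concealed, fully revealing experiment. Theorem \ref{thm:main} needs no punishment condition and describes all outcomes. In the example of Section \ref{sec:example}, a commitment solution that violates their condition is an equilibrium outcome.

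For a sender who knows the state, \citet{TZ} characterize outcomes by obedience and a full-information payoff bound when evidence is stochastic and preferences are state independent. \citet{AKZ} and \citet{WZ} compare direct and mediated disclosure with information design under state-dependent preferences. The condition in (B) is a version of the worst-case-type condition of \citet{SW} and \citet{HKP}, and its sufficiency follows their logic. Supporting all outcomes by a worst continuation is the idea of \citet{Abreu}. \citet{AH} and \citet{FK} show that long conversations enlarge the set of equilibria. Here there is only one message, and what must be long is the record behind it.

\section{A Motivating Example}\label{sec:example}

One of a firm's three plants has a defect, with prior probabilities $(0.4,0.4,0.2)$. An inspector can audit plant $k$, an action denoted by $b_k$, or settle, denoted by $g$. She gets $1$ for auditing the defective plant, $0$ for auditing another plant, and $2/5$ for settling. The firm's payoffs in the three states are
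\[
v(b_1)=(0,2,0),\qquad v(b_2)=(1,0,0),\qquad v(b_3)=(0,0,0),\qquad v(g)=(0,1,2).
\]
The inspector settles only if no state has probability above $2/5$, in which case all three states are possible.

Suppose first that the firm always discloses its whole record in equilibrium. If some record led to settlement with positive probability, the firm's payoff vector $w$ there would satisfy $w(1)+w(2)/2<1$. The firm could go on to test whether the state is $3$, and then learn the state. A report that excludes state $3$ draws a lottery over $b_1$ and $b_2$, whose payoff vector satisfies $w'(1)+w'(2)/2=1$. This beats $w$ in state $1$ or in state $2$, and in the other states the firm can hide both tests. Hence there is no settlement. Whenever an audit is optimal at a belief $\mu$, it pays the firm at most $2\mu(1)$. So the firm earns at most $0.8$.

The firm does better by concealing. Let it run a test that passes with probability $5/8$ in states $1$ and $2$, never passes in state $3$, and reveals the state whenever it fails. The firm reports a pass and is otherwise silent. A pass leads to the belief $(0.5,0.5,0)$ and the action $b_1$. Silence leads to the belief $(0.3,0.3,0.4)$ and to settlement. The firm earns $1.05$.

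To complete the equilibrium, let the inspector choose $b_3$ after an unexpected report that leaves state $3$ possible, and $b_k$ after one that proves state $k$. After a report that leaves exactly states $1$ and $2$, she chooses $b_1$ if the report begins with a pass, and mixes equally between $b_1$ and $b_2$ otherwise. The firm gains nothing by continuing after a pass. After a failure, anything it discloses proves the state. If it starts with a different experiment, it gets at most $(1/2,1,2)$ state by state, which is worth $1<1.05$.

Thus the firm is deterred from testing for state $3$ by the chance of a pass that it would give up. It even attains its commitment payoff. Indeed, with $y=(1/2,3/2,5/4)$, we have $\mu\cdot v(a)\le\mu\cdot y$ whenever $a$ is optimal at $\mu$, and the prior mean of $y$ is $1.05$.

\section{The Model}

The state lies in a finite set $\Omega$, and the common prior $\mu_0$ has full support. Receiver (she) chooses an action from a compact metrizable set $A$. Her payoff $u(a,\omega)$ and the payoff $v(a,\omega)$ of Sender (he) are continuous in $a$. I write $u(a),v(a)\in\R^\Omega$ for the payoff vectors and normalize $v\ge0$. Receiver may have several best replies. To let her randomize, take $A$ to be the set of lotteries over her pure actions.

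\paragraph{Weights.} A \emph{weight} is a vector $p\in\R_+^\Omega$, thought of as an unnormalized belief. Its total mass is $|p|$ and its support is $S(p)$. A \emph{split} of $p$ is a finite or countable family of weights that sums to $p$. For $p\ne0$, let $\BR(p)$ be the set of maximizers of $p\cdot u(a)$. For nonempty $T\subseteq\Omega$, let
\[
B(T)=\bigcup_{\mu\in\Delta(T)}\BR(\mu),\qquad\text{and put}\qquad \vl(\omega)=\min_{a\in B(\{\omega\})}v(a,\omega).
\]
The sets $B(T)$ are compact and increasing in $T$. I set $\BR(0)=B(\Omega)$, so that $\BR$ has a closed graph. The symbol $\vee$ denotes the coordinatewise maximum.

\paragraph{Experiments and Messages.} An experiment is a map $\lambda:\Omega\to\Delta(\mathbb N)$. All experiments are available at no cost, and their outcomes are independent given the state. A history is a finite sequence $h=((\lambda_1,y_1),\dots,(\lambda_t,y_t))$ whose weight
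\[
p^h(\omega)=\mu_0(\omega)\prod_{k\le t}\lambda_k(y_k|\omega)
\]
is nonzero. Write $h'\preceq h$ if $h'$ is a prefix of $h$, possibly empty or equal to $h$. At $h$, Sender either runs another experiment or stops and sends a message $h'\preceq h$. Receiver sees only the message.

\paragraph{Strategies and Equilibrium.} A strategy for Sender assigns to each history a countably supported lottery over his moves, and must stop almost surely from every history. His \emph{weighted payoff} at $h$ is $|p^h|$ times his expected continuation payoff under the belief $p^h/|p^h|$. An \emph{equilibrium} consists of such a strategy, and of a belief $\tilde\mu(h)$ and an action $\rho(h)\in\BR(\tilde\mu(h))$ for each message $h$, such that:
\begin{itemize}
\item[(a)] $\tilde\mu(h)$ is supported on $S(p^h)$, and follows Bayes' rule if $h$ is sent with positive probability;
\item[(b)] Sender's strategy is optimal against $\rho$ at every history.
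\end{itemize}

The \emph{outcome} is the distribution $\tau$ of Receiver's belief--action pair $(\mu,a)$. It gives Sender the payoff $E_\tau[\mu\cdot v(a)]$. All distributions of such pairs in this paper are discrete. One is \emph{Bayes plausible} if $E_\tau[\mu]=\mu_0$.

An equilibrium has \emph{length at most $K$} if no on-path message contains more than $K$ experiments. This places no restriction on deviations. Let $\nu_K$ be the supremum of Sender's payoff over these equilibria and $\nu^*$ the supremum over all equilibria. A supremum or maximum over the empty set is $-\infty$.

\section{Equilibrium Analysis}

This section finds the payoff to which Receiver can hold a deviating Sender. Fix a strategy $\rho$ with $\rho(h)\in B(S(p^h))$ for all $h$, as (a) requires. At $h$, Sender can learn the state and then either prove it or send his favorite prefix of $h$. State by state, he then gets at least the \emph{fallback vector}
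\[
z^h=\vl\vee\bigvee_{h'\preceq h}v(\rho(h')).
\]
Fallback vectors lie in $Z=\{z\in\R^\Omega:z\ge\vl\}$.

\begin{definition}
A vector $z\in\R^\Omega$ \emph{covers} a nonempty set $T\subseteq\Omega$ if some $a\in B(T)$ satisfies $v(a)\le z$ on $T$.
\end{definition}

Every $z\in Z$ covers the singletons, and $z^h$ covers $S(p^h)$. So when an unexpected result excludes no further state, Receiver can answer it without improving Sender's fallback. Only results that shrink the support can force a concession. This suggests a recursion on the size of the support.

\begin{definition}
The \emph{value of additional learning} is the function $W:\R_+^\Omega\times Z\to\R$ given by $W(p,z)=p\cdot z$ if $|S(p)|\le1$, and otherwise by
\begin{equation}\label{eq:W}
W(p,z)=\min_{a\in B(S(p))}\ \max_{(q_k)}\ \sum_kW\big(q_k,\,z\vee v(a)\big),
\end{equation}
where $(q_k)$ ranges over the finite splits of $p$ with $S(q_k)\subsetneq S(p)$ for all $k$.
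\end{definition}

\begin{lemma}\label{lem:W}
The extrema in \eqref{eq:W} are attained. The function $W$ is continuous, and homogeneous of degree one in $p$. For $p\neq0$ and $z,z'\in Z$:
\begin{itemize}
\item[(i)] $W(p,z)\ge p\cdot z$ and $W(p,z')-W(p,z)\le p\cdot(z'-z)^+$. In particular, $W(p,\cdot)$ is nondecreasing and depends only on the coordinates in $S(p)$.
\item[(ii)] Some $a\in B(S(p))$ satisfies $W(p,z\vee v(a))=W(p,z)$.
\item[(iii)] If $z$ covers $S(p)$, then $W(p,z)\ge\sum_kW(q_k,z)$ for every split of $p$. If also $|S(p)|\ge2$, equality holds for some finite split into strictly smaller supports.
\item[(iv)] $W(p,z)=p\cdot z$ if and only if $z$ covers every nonempty subset of $S(p)$.
\end{itemize}
\end{lemma}

\begin{proof}
I first prove everything except (iv) on $P_T=\{p:S(p)\subseteq T\}$, by induction on $|T|$. The case $|T|=1$ is immediate; for (ii), use an action attaining $\vl(\omega)$.

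Let $|T|\ge2$ and $D=\bigcup_{T'\subsetneq T}P_{T'}$. This is a finite union of closed sets, so $W$ is continuous on $D\times Z$. For $p\in P_T$, let $\Phi(p,z)$ be the supremum of $\sum_kW(q_k,z)$ over the finite splits of $p$ into elements of $D$. On $\Delta(T)$, the graph of $\Phi(\cdot,z)$ is the upper boundary of the convex hull of the compact set $\{(q,W(q,z)):q\in D,\ |q|=1\}$. So the supremum is attained, and $\Phi(\cdot,z)$ is concave and upper semicontinuous there. A finite concave function on a simplex is also lower semicontinuous \citep[Theorem 10.2]{Rock}. By homogeneity, $\Phi(\cdot,z)$ is continuous and superadditive on $P_T$. The function $\Phi$ inherits both inequalities in (i), so it is jointly continuous. Hence
\[
\Psi(p,z)=\min_{a\in B(T)}\Phi(p,z\vee v(a))
\]
is well defined and continuous on $P_T\times Z$, is homogeneous in $p$, and satisfies (i). By definition, $W=\Psi$ when $S(p)=T$.

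If $z$ covers $T$, then $\Psi(\cdot,z)=\Phi(\cdot,z)$ by (i). Applying this to $z\vee v(a)$, for a minimizer $a$, gives (ii) when $S(p)=T$. It also shows that, if $z$ covers $T$, then $W(\cdot,z)\le\Phi(\cdot,z)$ on $P_T$, with equality at support $T$. Since $\Phi$ is superadditive and nonnegative, each partial sum of $\sum_kW(q_k,z)$ is at most $\Phi(p,z)$. This and the attainment of $\Phi$ give (iii).

For continuity it remains to show that $\Psi=W$ on $D\times Z$. Let $0\ne p\in D$. Monotonicity and the trivial split give $\Psi(p,z)\ge\Phi(p,z)\ge W(p,z)$. Conversely, take $a\in B(S(p))\subseteq B(T)$ as in (ii), and let $z'=z\vee v(a)$. Since $z'$ covers $S(p)$, part (iii) gives $\Psi(p,z)\le\Phi(p,z')\le W(p,z')=W(p,z)$. The induction is complete.

The `if' part of (iv) follows from the equality in (iii), by induction on $|S(p)|$. For the converse, let $W(p,z)=p\cdot z$. With $a$ as in (ii), part (i) gives $p\cdot z\ge p\cdot(z\vee v(a))$, so $z$ covers $S(p)$. Let $q$ be the restriction of $p$ to a nonempty $T\subseteq S(p)$. By (iii) and (i), $p\cdot z\ge W(q,z)+(p-q)\cdot z$. Thus $W(q,z)=q\cdot z$, and the same argument shows that $z$ covers $T$.
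\end{proof}

I will use the following consequence of (i) and (iii), valid for all weights $p$ and $r$:
\begin{equation}\label{eq:remove}
W(p+r,z)\ge W(p,z)+r\cdot z\qquad\text{whenever $z$ covers $S(p+r)$.}
\end{equation}

\begin{lemma}\label{lem:secure}
Suppose that $\rho(h)\in B(S(p^h))$ for all $h$. Then Sender has a pure strategy $\sigma^\rho$ whose weighted payoff at every history $h$ is at least $W(p^h,z^h)$.
\end{lemma}

\begin{proof}
If $S(p^h)=\{\omega\}$, let Sender stop and send his best prefix. This yields $p^h\cdot z^h$, because $v(\rho(h),\omega)\ge\vl(\omega)$. Otherwise take a split $(q_k)$ of $p^h$ that attains equality in Lemma \ref{lem:W}(iii) for $z^h$. Let Sender run an experiment with $\lambda(k|\omega)=q_k(\omega)/p^h(\omega)$ on $S(p^h)$. Outcome $k$ leads to a history with weight $q_k$, smaller support, and fallback vector at least $z^h$. By induction on the size of the support, he stops and gets at least $\sum_kW(q_k,z^h)=W(p^h,z^h)$.
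\end{proof}

\section{The Belief-Based Approach}

In Section \ref{sec:example}, one belief was sustained by the prospect of another. The following object records which beliefs sustain which.

A \emph{disclosure tree} is a finite or countable rooted tree with root $0$, in which each node has finitely many ancestors. Each node $i$ carries a weight $m_i$ and an action $a_i\in\BR(m_i)$. The weights sum to $\mu_0$, and only the root may have weight zero. The tree \emph{induces} the distribution in which each node with $m_i\ne0$ contributes probability $|m_i|$ to the pair $(m_i/|m_i|,a_i)$. Its \emph{height} is the supremum of the number of strict ancestors of a node. Write $j\succeq i$ if $j$ is $i$ or a descendant of $i$, and put
\[
p_i=\sum_{j\succeq i}m_j,\qquad U_i=\sum_{j\succeq i}m_j\cdot v(a_j),\qquad z_i=\vl\vee\bigvee_{j\preceq i}v(a_j).
\]
Note that $z_i$ covers $S(p_i)$, since $a_i\in B(S(p_i))$.

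\begin{definition}
A disclosure tree is \emph{additional-learning-proof} (ALP) if every node $i$ satisfies
\begin{itemize}
\item[(T1)] $v(a_i)=z_i$ on $S(m_i)$, and
\item[(T2)] $U_i\ge W(p_i,z_i)$.
\end{itemize}
\end{definition}

By (T1), Sender never prefers a shorter message, or a proof of the state, to the message he sends. By (T2), the messages still ahead of him are together worth at least as much as a deviation. Call a pair $(\mu,a)$ with $a\in\BR(\mu)$ \emph{ALP} if $v(a)$ covers every nonempty subset of $S(\mu)$. By Lemma \ref{lem:W}(iv), the leaves of an ALP tree carry ALP pairs. The other nodes need not.

\begin{theorem}\label{thm:main}
In the model of Section 3, a distribution $\tau$ is an equilibrium outcome if and only if it is induced by an ALP tree. It is the outcome of an equilibrium of length at most $K$ if and only if it is induced by an ALP tree of height at most $K$.

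In both cases the equilibrium can be chosen so that Sender's strategy is pure and, on path, he discloses every experiment except the last, whose outcome reveals the state to him.
\end{theorem}

The proofs of the theorem and of the next two results are in the Appendix. In the equilibrium that I construct, Sender walks down the tree. At each node his experiment either moves him to a child or fails, and a failure reveals the state. From then on, he cannot disclose anything new without proving the state. This lets him stop at a message whose belief--action pair is not ALP.

Since (T2) only bounds Sender's continuation payoff from below, his best tree can be found recursively. Let $V_{-1}(p,z)$ be $0$ if $p=0$ and $-\infty$ otherwise. For $K\ge0$, define
\begin{equation}\label{eq:G}
G_K(p,z)=\max_{m,a}\ \Big\{m\cdot v(a)+V_{K-1}\big(p-m,\,z\vee v(a)\big)\Big\}.
\end{equation}
The maximum is over $0\le m\le p$ and $a\in\BR(m)$ such that $v(a)\ge z$ on $S(m)$ and the expression in braces is at least $W(p,z\vee v(a))$. Let $V_K(\cdot,z)$ be the concavification of $G_K(\cdot,z)$: that is, $V_K(p,z)$ is the maximum of $\sum_kG_K(q_k,z)$ over the finite splits of $p$.

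\begin{corollary}\label{cor:value}
For every $K\ge0$, $\nu_K=G_K(\mu_0,\vl)$, and this payoff is attained whenever it is finite. If $A$ is finite, so that Receiver does not randomize, then every equilibrium distribution of the state and the action arises in an equilibrium of length at most $|A|-1$. In that case $\nu^*=G_{|A|-1}(\mu_0,\vl)$.
\end{corollary}

Existence follows from the usual fixed-point argument for the disclosure game of \citet{Milgrom}. The hypothesis below holds if Receiver may randomize or if her best reply is unique.

\begin{proposition}\label{prop:exist}
If $\{v(a):a\in\BR(\mu)\}$ is convex for every belief $\mu$, then there is an equilibrium of length at most one.
\end{proposition}

I next ask when the tree can be dispensed with. For $z\in Z$, let
\[
\Gamma(z)=\big\{(\mu,a):\ a\in\BR(\mu)\text{ and }v(a)\ge z\text{ on }S(\mu)\big\}.
\]
Thus $\Gamma(\vl)$ consists of the pairs at which Sender does not want to prove the state. Say that the \emph{worst-case condition} holds if $\vl$ covers every nonempty subset of $\Omega$.

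\begin{theorem}\label{thm:static}
The equilibrium outcomes are exactly the Bayes-plausible distributions on $\Gamma(\vl)$ if and only if the worst-case condition holds. In that case every outcome arises in an equilibrium in which Sender runs one experiment and discloses it.
\end{theorem}

\begin{proof}
By (T1), every equilibrium outcome is a Bayes-plausible distribution on $\Gamma(\vl)$. Assume the worst-case condition, and let $\tau$ be such a distribution. Give the root weight zero and an action $a_0\in B(\Omega)$ with $v(a_0)\le\vl$. Attach one child for each atom of $\tau$. Then (T1) holds, and Lemma \ref{lem:W}(iv) gives $W(p_i,z_i)=p_i\cdot z_i\le U_i$ at every node. So Theorem \ref{thm:main} applies. As noted at the end of its proof, no concealed experiment is needed at a leaf.

Conversely, consider the distribution that reveals each state $\omega$ and gives Sender $\vl(\omega)$. It is Bayes plausible and supported on $\Gamma(\vl)$. If it is an equilibrium outcome, then (T2) at the root gives $\mu_0\cdot\vl\ge W(\mu_0,z_0)\ge W(\mu_0,\vl)$. Parts (i) and (iv) of Lemma \ref{lem:W} yield the worst-case condition.
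\end{proof}

To recover Theorem 1 of \citet{Lou} for finite $\Omega$, let $v$ be state independent and best replies unique. Write $\hat v(\mu)$ for Sender's payoff at the belief $\mu$, so that $\vl(\omega)=\hat v(\delta_\omega)$. The worst-case condition holds: for a set $T$, take the best reply to a state that minimizes $\vl$ on $T$. The beliefs in $\Gamma(\vl)$ are those with $\hat v(\mu)\ge\hat v(\delta_\omega)$ for all $\omega\in S(\mu)$. Equivalently, $\hat v(\mu)\ge\min_{\Delta(T)}\hat v$ for every nonempty $T\subsetneq S(\mu)$, which is Lou's ALP condition.\footnote{The display in Definition 2 of \citet{Lou} contains a slip. I use the condition from Lemma 5 of that paper, which is also the one behind its binary-state formula. The description by degenerate beliefs appears as a conjecture in a commented-out passage of its arXiv source.}

\section{The Binary-State Case}

With two states, the problem stays static even when the worst-case condition fails. The only new ingredient is Receiver's reply to silence.

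\begin{corollary}\label{cor:binary}
Let $|\Omega|=2$. A distribution $\tau$ is an equilibrium outcome if and only if it is Bayes plausible and supported on $\Gamma(\vl\vee v(a_0))$ for some $a_0\in B(\Omega)$. Every outcome arises in an equilibrium in which Sender runs one experiment and discloses it.
\end{corollary}

\begin{proof}
Necessity follows from (T1), with $a_0$ the action at the root. For sufficiency, give the root weight zero and the action $a_0$, and attach one child for each atom of $\tau$. Then (T1) holds. Each $z_i$ covers $S(p_i)$ and the singletons, and hence all nonempty subsets of $S(p_i)$. So $W(p_i,z_i)=p_i\cdot z_i\le U_i$. Conclude as in the proof of Theorem \ref{thm:static}.
\end{proof}

\section{The Three-State Case}

A third state lets Sender exclude one state without proving another. This is enough to make trees of every height, including infinite height, indispensable.

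\begin{theorem}\label{thm:long}
Fix $\varepsilon>0$. There are games with three states, Sender payoffs in $[0,1]$, and a Receiver who may randomize, with the following properties.
\begin{itemize}
\item[(a)] For each $K\ge1$, there is such a game with four pure actions in which $\nu_K\le\varepsilon$ and $\nu_{K+1}\ge1-\varepsilon$.
\item[(b)] There is such a game with a compact infinite set of pure actions in which $\nu_K\le\varepsilon$ for every $K$, yet some equilibrium gives Sender at least $1-\varepsilon$. In that equilibrium he runs fewer than two experiments on average, and no on-path belief--action pair is ALP.
\end{itemize}
\end{theorem}

The proof is in the Appendix. In both games, an action that Sender likes tempts him to test for the third state, and a small chance of a still better action removes the temptation. The better action needs the same support in turn. In (a), each round multiplies the probability of a good action by a bounded factor, and the chain ends at a rare ALP pair. In (b), no ALP pair can support the chain, so every message is sustained by the prospect of a longer one.

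\section{Conclusion}

When Sender cares about the state, additional-learning-proofness becomes a property of a tree of messages. For finite state spaces and discrete experiments, this property characterizes the equilibrium outcomes under right truncation. It reduces to a static condition when worst-case replies exist or when there are two states. I have not settled whether $\nu^*=\lim_K\nu_K$ when Receiver randomizes over finitely many actions, a case covered by neither Corollary \ref{cor:value} nor Theorem \ref{thm:long}(b).

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{From an Equilibrium to a Tree.} Only countably many messages are sent with positive probability. List them, together with the empty message $h_0$, as $(h_i)$, and order them by the prefix relation. Let $m_i(\omega)$ be the probability that the state is $\omega$ and the message is $h_i$, and let $a_i=\rho(h_i)$. This is a disclosure tree that induces the outcome. Its height is at most $K$ if the equilibrium has length at most $K$. Also $z_i\le z^{h_i}$.

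To prove (T1), let $m_i(\omega)>0$. There is a history $h\succeq h_i$ with $p^h(\omega)>0$ at which Sender stops and sends $h_i$ with positive probability. That move is optimal, so Lemma \ref{lem:secure} gives
\[
p^h\cdot v(a_i)\ge W(p^h,z^h)\ge p^h\cdot z^h.
\]
Since $v(a_i)\le z_i\le z^h$, the three vectors agree at $\omega$.

To prove (T2), write $h=h_i$. The probability that the state is $\omega$ and play passes through $h$ is $c\,p^h(\omega)$, where $c>0$ is the product of the probabilities with which Sender chooses the experiments in $h$. Such a play ends either with a message $h_j\succeq h$ or with a proper prefix of $h$. Conversely, every play that ends with a message $h_j\succeq h$ passes through $h$. Hence $c\,p^h=p_i+r$, where $r$ is the weight of the plays through $h$ that end with a proper prefix of $h$.

The plays through $h$ therefore contribute at most $U_i+r\cdot z^h$ to Sender's expected payoff. By optimality at $h$, Lemma \ref{lem:secure} and \eqref{eq:remove}, they contribute at least
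\[
c\,W(p^h,z^h)=W(p_i+r,z^h)\ge W(p_i,z^h)+r\cdot z^h.
\]
Thus $U_i\ge W(p_i,z^h)\ge W(p_i,z_i)$.

\paragraph{From a Tree to an Equilibrium.} Fix an ALP tree, and let $C(i)$ be the set of children of $i$. Define an experiment $\lambda_i$ whose outcomes are the nodes $j\in C(i)$ and one \emph{failure} $f_\omega$ for each state. For $\omega\in S(p_i)$, put
\[
\lambda_i(j|\omega)=\frac{p_j(\omega)}{p_i(\omega)},\qquad \lambda_i(f_\omega|\omega)=\frac{m_i(\omega)}{p_i(\omega)}.
\]
In the other states, put $\lambda_i(f_\omega|\omega)=1$. Let $h_0$ be empty, and for $j\in C(i)$ let $h_j$ be $h_i$ followed by $(\lambda_i,j)$. These \emph{tree histories} satisfy $p^{h_i}=p_i$. A \emph{failure history} is some $h_i$ followed by a failure of $\lambda_i$.

After the message $h_i$, Receiver plays $a_i$. Her belief is $m_i/|m_i|$, or any belief that justifies $a_0$ if $i=0$ and $m_0=0$. Hence $z^{h_i}=z_i$. Her replies to the other messages are defined by induction on their length. If $h$ has immediate predecessor $h^-$, use Lemma \ref{lem:W}(ii) to choose $\rho(h)\in B(S(p^h))$ such that
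\begin{equation}\label{eq:punish}
W(p^h,z^h)=W(p^h,z^{h^-}).
\end{equation}
Give her a belief supported on $S(p^h)$ that justifies this action.

Sender runs $\lambda_i$ at $h_i$. If it fails, he stops and sends $h_i$. At all histories that are neither tree nor failure histories, he follows $\sigma^\rho$. Starting from $h_i$, he sends each message $h_j$ with $j\succeq i$ with weight $m_j$. These weights sum to $p_i$, so he stops almost surely. Taking $i=0$ shows that Receiver's beliefs obey Bayes' rule and that the outcome is the one induced by the tree. The length of $h_i$ is the number of strict ancestors of $i$.

It remains to check Sender's optimality. Put $J(h_i)=U_i$, and $J(h)=W(p^h,z^h)$ at all other histories. His strategy has weighted payoff at least $J$ everywhere. At tree histories this was just shown. At the history where $\lambda_i$ has failed with outcome $f_\omega$, \eqref{eq:punish} and (T1) give
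\[
J=m_i(\omega)z_i(\omega)=m_i(\omega)v(a_i,\omega),
\]
which is what he gets. From any remaining history, play never reaches a tree or failure history, so Lemma \ref{lem:secure} applies.

No strategy yields more than $J$. By (T2), $J(h)\ge W(p^h,z^h)\ge p^h\cdot z^h$ at every $h$, so $J(h)$ bounds the weighted payoff from stopping. If Sender runs $\lambda_i$ at $h_i$, the values of $J$ at the successors sum to $\sum_{j\in C(i)}U_j+m_i\cdot v(a_i)=J(h_i)$. For any other choice of a history $h$ and an experiment, no successor $h'$ is a tree history. Then \eqref{eq:punish} and Lemma \ref{lem:W}(iii) give
\[
\sum_{h'}J(h')=\sum_{h'}W(p^{h'},z^h)\le W(p^h,z^h)\le J(h).
\]
A successor $h'$ has conditional probability $|p^{h'}|/|p^h|$. So, under any strategy and from any history, $J(h)/|p^h|$ is a nonnegative supermartingale that dominates the payoff from stopping. Optional stopping gives the claim.

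Finally, if $i$ is a leaf, then stopping at $h_i$ and disclosing it yields $m_i\cdot v(a_i)=J(h_i)$. So the concealed experiment may be omitted at leaves. \qed

\subsection{Proof of Corollary \ref{cor:value}}

Suppose that a tree satisfies all the requirements of an ALP tree, except that some nodes other than the root have weight zero. \emph{Prune} it by deleting those nodes and keeping the order among the rest. This leaves $p_i$ and $U_i$ unchanged and weakly lowers $z_i$, which still dominates $v(a_i)$. So the pruned tree is ALP.

\paragraph{The Recursion.} The functions $G_K$ and $V_K$ are homogeneous in $p$, vanish at $p=0$, and are bounded above by $|p|\max v$. They are also upper semicontinuous in $(p,z)$, and their maxima are attained when finite. To see this, note that $V_{-1}$ is upper semicontinuous, and suppose that $V_{K-1}$ is. The constraints in \eqref{eq:G} then define a closed set of $(p,z,m,a)$, because $W$ is continuous, $\BR$ has a closed graph, and the condition on $S(m)$ reads $m\cdot(z-v(a))^+=0$. Compactness gives the claim for $G_K$. By homogeneity and Carath\'eodory's theorem for cones, splits into $|\Omega|+1$ weights suffice for $V_K$. Compactness then gives the claim for $V_K$.

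Take an ALP tree. Let $z_i^-$ be the vector $z_j$ at the parent $j$ of $i$, with $z_0^-=\vl$. I claim that $U_i\le G_k(p_i,z_i^-)$ if the subtree at $i$ has height at most $k$. The key inequality is
\[
\sum_{j\in C(i)}U_j\le V_{k-1}(p_i-m_i,z_i).
\]
For $k=0$ both sides are zero. For $k\ge1$ it follows from the claim for $k-1$; if $C(i)$ is infinite, pass to the limit of partial sums by upper semicontinuity. By this inequality and (T2), the pair $(m_i,a_i)$ is feasible in the problem defining $G_k(p_i,z_i^-)$ and has value at least $U_i$. The claim follows by induction, and Theorem \ref{thm:main} gives $\nu_K\le G_K(\mu_0,\vl)$.

Conversely, let $G_K(\mu_0,\vl)$ be finite. Label the root with a maximizer $(m,a)$ in \eqref{eq:G}. Attach a child for each nonzero piece of an optimal split of $\mu_0-m$, and continue recursively. The resulting tree has height at most $K$ and payoff $G_K(\mu_0,\vl)$. The constraints in \eqref{eq:G} give (T1) and (T2). Prune it and apply Theorem \ref{thm:main}.

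\paragraph{Finite Action Sets.} Take an ALP tree. For each node $i$, let $i^*\preceq i$ be the node closest to the root with $a_{i^*}=a_i$, and move the weight $m_i$ to $i^*$. The joint distribution of the state and the action is unchanged, and so are the vectors $z_i$. Each action remains a best reply, since it is optimal at every weight added to its node. Condition (T1) survives, because $v(a_{i^*})=z_i\ge z_{i^*}$ on $S(m_i)$.

No weight enters the subtree at a node $j$ from outside. Let $r$ be the weight that leaves it. This weight was paid by actions of ancestors of $j$, so $U_j$ falls by at most $r\cdot z_j$. By \eqref{eq:remove}, $W(p_j,z_j)$ falls by at least $r\cdot z_j$. So (T2) survives. After pruning, the actions along each branch are distinct, and the height is at most $|A|-1$. \qed

\subsection{Proof of Proposition \ref{prop:exist}}

For each $\omega$, let $s(\cdot|\omega)$ be a lottery over the sets $T\ni\omega$, and write $m_T(\omega)=\mu_0(\omega)s(T|\omega)$. For each nonempty $T$, let $\mu_T\in\Delta(T)$ and $w_T\in[0,\max v]^\Omega$. Consider the following requirements:
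\begin{itemize}
\item $s(\cdot|\omega)$ is supported on the sets $T\ni\omega$ that maximize $w_T(\omega)$;
\item $\mu_T=m_T/|m_T|$ whenever $m_T\ne0$;
\item $w_T=v(a_T)$ for some $a_T\in\BR(\mu_T)$.
\end{itemize}
They define a correspondence with a closed graph and nonempty convex values. By Kakutani's theorem they can be met simultaneously. The vector $y$ with $y(\omega)=\max_{T\ni\omega}w_T(\omega)$ then lies in $Z$ and covers every nonempty set.

Give the root weight zero and the action $a_\Omega$, and attach the children $(m_T,a_T)$ with $m_T\ne0$. At each node, $z_i\le y$ on $S(p_i)$ and $v(a_i)=y$ on $S(m_i)$. This gives (T1). By Lemma \ref{lem:W}, it also gives $U_i=p_i\cdot y=W(p_i,y)\ge W(p_i,z_i)$. Apply Theorem \ref{thm:main}. \qed

\subsection{Proof of Theorem \ref{thm:long}}

Let $\Omega=\{1,2,3\}$, $0<\theta\le\min\{\varepsilon/8,1/14\}$ and $\eta\in[0,1]$. In both games, $A$ is the set of lotteries over the pure actions. Two of the pure actions are $b_1$ and $b_2$, with
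\[
u(b_1)=(1+\eta,0,0),\quad v(b_1)=(0,1,0),\qquad u(b_2)=(0,1,0),\quad v(b_2)=(1,0,0).
\]
Every other pure action is either \emph{neutral}, with Sender payoff zero, or \emph{favorable}. A favorable action $g$ has $v(g)=(0,1-\ell(g),0)$ with $\ell(g)\in[0,1]$. Thus $v(a,1)+v(a,2)\le1$ and $v(a,3)=0$ for all $a\in A$. Both games will have the following properties.
\begin{itemize}
\item[(E1)] If $p\ne0$ and $p(3)=0$, no pure action other than $b_1$ and $b_2$ is optimal at $p$. Some neutral action is optimal at $\delta_3$.
\item[(E2)] If a favorable action $g$ is optimal at $p$ and $p(2)>0$, then $p(1)\ge\theta p(2)$ and $\ell(g)>0$.
\end{itemize}

\paragraph{Step 1: The Value of Additional Learning.} By (E1), $\vl=0$. I claim that
\begin{equation}\label{eq:W3}
W(p,z)=p\cdot z+\min\{p(1),p(2)\}\,\big(1-z(1)-z(2)\big)^+.
\end{equation}
Every $z\ge0$ covers the singletons and all sets that contain state $3$. So Lemma \ref{lem:W}(iv) gives \eqref{eq:W3} unless $\{1,2\}\subseteq S(p)$.

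The set $B(\{1,2\})$ consists of all lotteries over $b_1$ and $b_2$. For $S(p)=\{1,2\}$, therefore,
\[
W(p,z)-p\cdot z=\min_{x\in[0,1]}\Big\{p(1)\big(1-x-z(1)\big)^++p(2)\big(x-z(2)\big)^+\Big\}.
\]
The two positive parts sum to at least $(1-z(1)-z(2))^+$, and either one can be made equal to this bound while the other is zero. This gives \eqref{eq:W3}.

For $S(p)=\Omega$, Lemma \ref{lem:W}(iii) shows that $W(p,z)$ is the value of the best split into smaller supports. The function $\min\{p(1),p(2)\}$ is superadditive, so it is best to separate state $3$ from the other two. This proves \eqref{eq:W3}.

\paragraph{Step 2: An Upper Bound.} I show that, for every $K$,
\begin{equation}\label{eq:upper}
\nu_K\le2\big(1+\eta\theta^{-K}\big)\mu_0(1).
\end{equation}
Take an ALP tree of height at most $K$. Let $F$ be the set of nodes $j$ such that $m_j(2)>0$ and $a_j$ gives positive probability to the favorable actions. Define
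\[
c_j=\min\{m_j(1),m_j(2)\},\qquad
e_j=\begin{cases}m_j(2)&\text{if }j\in F,\\(1+\eta)c_j&\text{if }j\notin F,\end{cases}
\qquad Y_i=\sum_{j\succeq i,\ j\in F}m_j(2).
\]
By (E2), $c_j\ge\theta m_j(2)>0$ for $j\in F$. Moreover,
\begin{equation}\label{eq:e}
m_j(\omega)\le e_j\qquad\text{whenever }v(a_j,\omega)>0.
\end{equation}
To check this, we may assume $m_j(\omega)>0$. If $\omega=1$, then $b_2$ is optimal at $m_j$, so $m_j(1)=c_j\le e_j$. If $\omega=2$ and $j\notin F$, then $b_1$ is optimal at $m_j$, so $m_j(2)\le(1+\eta)c_j$. If $\omega=2$ and $j\in F$, there is nothing to prove.

Fix $i\in F$. By (T1), $z_i=v(a_i)$, and by (E2), $s=1-z_i(1)-z_i(2)$ is strictly positive. For $j\succ i$, put $w=v(a_j)-z_i$. I claim that $m_j\cdot w\le se_j$. If $c_j=0$, then $e_j=0$, and \eqref{eq:e} gives $m_j\cdot w\le m_j\cdot v(a_j)=0$. If $c_j>0$, then (T1) gives $w(1),w(2)\ge0$. Also $w(1)+w(2)\le s$ and $w(3)=0$, so \eqref{eq:e} again gives the claim. Together with (T2) and \eqref{eq:W3}, the claim yields
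\[
s\sum_{j\succ i}e_j\ \ge\ U_i-p_i\cdot z_i\ \ge\ s\min\{p_i(1),p_i(2)\}\ \ge\ s\sum_{j\succeq i}c_j.
\]
Divide by $s$, and subtract from both sides the terms $c_j$ with $j\succ i$ and $j\notin F$. Since $c_j\le m_j(1)$ for all $j$, and $c_j\ge\theta m_j(2)$ on $F$, we obtain
\[
\theta Y_i\le\sum_{j\in C(i)}\big(Y_j+\eta\,p_j(1)\big).
\]
This also holds for $i\notin F$, because then $Y_i=\sum_{j\in C(i)}Y_j$.

By induction, $Y_i\le\eta\,p_i(1)\sum_{l=1}^k\theta^{-l}$ whenever the subtree at $i$ has height at most $k$. Hence $Y_0\le2\eta\theta^{-K}\mu_0(1)$. Finally, \eqref{eq:e} gives $m_j\cdot v(a_j)\le e_j$. So $U_0\le Y_0+2\mu_0(1)$, and \eqref{eq:upper} follows from Theorem \ref{thm:main}.

\paragraph{Step 3: A Test for Paths.} Consider a disclosure tree that is a finite or infinite path $0,1,2,\dots$, with $v(a_j)=(0,1-\ell_j,0)$ and $\ell_j$ nonincreasing. Then $z_j=v(a_j)$, so (T1) holds. Also $U_j=p_j(2)-\sum_{k\ge j}\ell_km_k(2)$. By \eqref{eq:W3}, (T2) holds if
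\begin{equation}\label{eq:path}
\sum_{k\ge j}\ell_k\,m_k(2)\le\ell_j\big(p_j(2)-p_j(1)\big)\qquad\text{for all }j.
\end{equation}
Sender's payoff is then at least $(1-\ell_0)\mu_0(2)$. These conditions are homogeneous in the weights. Below I give the weights up to a common factor and define $\mu_0$ as their normalized sum.

\paragraph{Step 4: Part (a).} Let $\eta=\theta^K$, $\kappa=\theta^{K+2}$ and $\beta=1/2-\theta/4$. There is one neutral action $d$ and one favorable action $g$, with
\[
u(d)=(0,0,1/\theta),\qquad u(g)=(1/2,\ \beta,\ \beta/\theta),\qquad \ell(g)=\kappa^{K+1}.
\]
Property (E1) holds because $1/2+\beta<1$. For (E2), let $M=\max\{p(2),p(3)/\theta\}$. If $g$ is optimal at $p$, then $M\le p(1)/2+2\beta M$, that is, $p(1)\ge\theta M$.

Take the path $0,\dots,K+1$ with
\[
m_j=(1-\theta)\theta^j\,(\theta,1,\theta)\quad(j\le K),\qquad m_{K+1}=\theta\,(1,1+\eta,0).
\]
At the weight $(\theta,1,\theta)$, each of $g$, $d$ and $b_2$ gives Receiver $1$, and $b_1$ gives her less. For $j\le K$, let $a_j$ be the lottery over $g$ and $d$ with $\ell_j=\kappa^{j+1}$. Let $a_{K+1}=b_1$, which is optimal at $m_{K+1}$ and has $\ell_{K+1}=0$.

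Inequality \eqref{eq:path} is trivial for $j=K+1$. For $j\le K$,
\[
p_j(2)-p_j(1)=(1-\theta)(\theta^j-\theta^{K+1})+\theta^{K+1}=m_j(2)+\kappa.
\]
The left side of \eqref{eq:path} is at most $\ell_jm_j(2)+\kappa\ell_j$, because $\ell_k\le\kappa\ell_j$ for $j<k\le K$ and $\sum_{k\le K}m_k(2)\le1$. So the path is ALP.

The total weight is $1+\theta$ in state $2$, at most $2\theta$ in state $1$, and at most $\theta$ in state $3$. Thus $\mu_0(1)\le2\theta$ and $\mu_0(2)\ge1-3\theta$. By \eqref{eq:upper}, $\nu_K\le8\theta\le\varepsilon$. By Theorem \ref{thm:main}, $\nu_{K+1}\ge(1-\kappa)(1-3\theta)\ge1-\varepsilon$.

\paragraph{Step 5: Part (b).} Let $\eta=0$. For each $t\in[0,1]$ there is a neutral action $d_t$ and a favorable action $g_t$, with
\[
u(d_t)=\Big(0,\ -(1-t)^2,\ \frac{2-t^2}{\theta}\Big),\qquad u(g_t)=u(d_t)+\tfrac12(1,-\theta,0),\qquad \ell(g_t)=\theta t.
\]
If $p\ne0$ and $p(3)=0$, these actions give Receiver at most $p(1)/2<\max\{p(1),p(2)\}$. The action $d_0$ is optimal at $\delta_3$. So (E1) holds.

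Now let $p(2)>0$ and $x=p(3)/\theta$. Within each of the two families, the unique optimal parameter is $t=p(2)/(p(2)+x)>0$. Also, $g_t$ is weakly better than $d_t$ exactly when $p(1)\ge\theta p(2)$. So (E2) holds. Since $d_1$ yields $x$, the best favorable action is the unique best reply whenever $x\ge p(2)\ge p(1)>\theta p(2)$.

Take the infinite path with
\[
m_j=4^{-j}\big(2\theta,\ 1,\ \theta(2^{j+1}-1)\big),\qquad a_j=g_{t_j},\qquad t_j=2^{-j-1}.
\]
By the preceding paragraph, $a_j$ is optimal at $m_j$. Here $\ell_j=\theta2^{-j-1}$. After division by $\ell_j4^{-j}$, inequality \eqref{eq:path} reads $8/7\le(4/3)(1-2\theta)$, which holds because $\theta\le1/14$. So the path is ALP.

The weights sum to $\frac43(2\theta,1,2\theta)$, so $\mu_0(1)\le2\theta$ and $\mu_0(2)\ge1-4\theta$. By \eqref{eq:upper}, $\nu_K\le4\theta\le\varepsilon$ for every $K$. The equilibrium of Theorem \ref{thm:main} pays Sender at least $(1-\theta)(1-4\theta)\ge1-\varepsilon$.

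In that equilibrium, Sender runs $j+1$ experiments when he sends $h_j$. The mean number is $4/3$ in states $1$ and $2$ and $7/3$ in state $3$, so it is $4/3+\mu_0(3)<2$ overall. Finally, every on-path belief has full support, and $v(a_j)$ does not cover $\{1,2\}$ because $v(a_j,1)+v(a_j,2)<1$. So no on-path pair is ALP. \qed

\end{document}
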